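\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gref}{G^{\mathrm{ref}}}

\title{\LARGE\bfseries Lower Bounds and Pooled Continuations\\ for First-Switch Gradient Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a large language model (LLM) makes the decisions inside a simulator, a gradient estimate is paid for in calls for action scores. For a fixed number $m$ of decisions, Jin and Gao (2026) showed that first-switch conditioning keeps the variance of a finite difference bounded. We determine how far their estimator can be improved when $m$ is large. We consider one partial derivative, exact scores at arbitrary histories, and their stability assumptions scaled for a loss that averages over decisions. For mean squared error $\epsilon$ below an absolute constant, the minimax number of calls is $\Theta(m\epsilon^{-1}\min\{m,\epsilon^{-1/2}\})$. Their estimator attains this order, but so does plain maximal coupling once $m\ge\epsilon^{-1/2}$. The obstacle is \emph{exposure}, the total influence of earlier decisions on a single later one. If exposure is at most a known $K\ge2$, we simulate all $m$ first-switch continuations with $O(mK\log^3m)$ calls by superposing many counterfactual histories in one prompt. The dependence structure may be unknown. The minimax number of calls becomes $m\epsilon^{-1}\min\{K,m,\epsilon^{-1/2}\}$, up to a factor $O(\log^3m)$. For binary agents with independent profiles, a linear loss and weak smooth interactions, it is $m+\epsilon^{-1}$ up to the same factor. On that class the four estimators of Jin and Gao need $\Omega(\epsilon^{-1}\min\{m,\epsilon^{-1/2}\})$ calls, even with an oracle impact predictor.
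\end{abstract}

\section{Introduction}

A simulator can use a large language model (LLM) to play the customers or users whose decisions drive an operation. Policy search then needs derivatives of an expected loss, although the LLM supplies only action scores. \citet{jin} develop four coordinate-wise gradient estimators (CGEs) for this setting. At perturbation radius $c$, independent sampling (I-CGE) has variance $O(c^{-2})$, and maximal coupling (MS-CGE) has variance $O(c^{-1})$ under Lipschitz stability. First-switch conditioning (FS-CGE) and its impact-aware version (IA-FS-CGE) have variance $O(1)$.

This ranking holds the number $m$ of behavioral events fixed, and $m$ is large in a simulated market or service system. FS-CGE builds one backbone trajectory, picks one of the $m$ events at which the perturbed systems could first disagree, and simulates the continuation from there. It discards the other $m-1$ continuations, whose direct simulation would take order $m^2$ score calls. IA-FS-CGE trains a predictor to pick better. We ask whether it is necessary to pick at all.

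The answer depends on how strongly a single decision can react to all earlier ones, which we call exposure. When exposure is small, few continuations leave the backbone at any given event, and nearly all of the $m^2$ calls only confirm that nothing happens. These confirmations can be shared. We merge many counterfactual histories into one prompt and find the exceptions by group testing.

Our contributions concern one partial derivative, exact scores at arbitrary histories, and a mean squared error (MSE) $\epsilon$ below an absolute constant. We use the assumptions of \citet{jin}, scaled for an average loss, and count only score calls.
\begin{itemize}
\item We show that the minimax number of calls is $\Theta(m\epsilon^{-1}\min\{m,\epsilon^{-1/2}\})$. FS-CGE attains it, although its original variance bound gives only $O(m^3/\epsilon)$ calls. For $m\ge\epsilon^{-1/2}$, no algorithm improves on the order of MS-CGE (Theorem~\ref{thm:minimax}).
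\item We introduce pooled first-switch conditioning (P-FS). Given an exposure bound $K\ge2$, it reproduces all $m$ continuations with high probability from $O(mK\log^3m)$ calls. For $K\le m$, order $mK$ is necessary (Theorem~\ref{thm:pool} and Proposition~\ref{prop:all}).
\item Under the same bound, we show that the minimax number of calls is $m\epsilon^{-1}\min\{K,m,\epsilon^{-1/2}\}$, up to a factor $O(\log^3m)$ (Theorem~\ref{thm:minimax}).
\item For binary agents with independent profiles, a linear loss and weak smooth interactions, we show that it is $m+\epsilon^{-1}$ up to the same factor. One P-FS replication has MSE $O(1/m)$. Each of the four earlier estimators can need $\Omega(m^{3/2})$ calls for this accuracy, even with oracle selection (Theorem~\ref{thm:weak} and Proposition~\ref{prop:old}).
\end{itemize}

\paragraph{Related work.}
Writing a derivative as a sum over alternative continuations is classical in conditional Monte Carlo and measure-valued differentiation \citep{fu,heidergott}. Stochastic derivatives control the cost by pruning alternatives \citep{arya22}, and GradInf does so by resampling \citep{arya26}. Our reference estimator is of this known type. Its accept-or-resample step is the usual implementation of a maximal coupling, also used in speculative decoding \citep{leviathan}. What we add is a way to evaluate the whole sum with nearly linearly many black-box calls.

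Perturbing many inputs at once underlies sparse Jacobian estimation \citep{curtis} and factor screening \citep{bettonvil}. \citet{kawata} probe a masked model through random colorings to exploit a hidden forest in parallel sampling. We borrow hashing with medians from \citet{charikar}, and the idea of matching accuracy to a random threshold from precision sampling \citep{andoni}. In our setting the pooled objects are evolving random trajectories, and the response to them need not be linear or sparse. Our influence conditions are of the type of \citet{dobrushin}. We also use randomized debiasing \citep{rhee} and the coupling approach to variance bounds \citep{chazottes}.

Lower bounds for gradient estimation are known for noisy function values \citep{lam} and for logged trajectories \citep{kallus}. Neither model allows score calls at chosen histories. The closest lower bound is that of \citet{price}, who show that estimating total variation between autoregressive laws of length $m$ to accuracy $\alpha$ takes $\Theta(m/\alpha^2)$ prefix-logit calls. We follow their plan of making one coin toss cost order $m$ calls. Our construction must in addition keep exposure bounded, switches sparse and the objective smooth.

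Section~\ref{sec:model} gives the model, Section~\ref{sec:est} the estimators, and Section~\ref{sec:analysis} the upper and lower bounds. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:model}

\noindent\textit{Notation.} $N(h,h')$ is the number of positions at which two action sequences differ, $\TV$ is total variation distance, and $x_+=\max\{x,0\}$. Implicit constants are absolute.

The simulator has $m\ge6$ events, a finite action set $\mathcal A$, and a physical input $\xi$ of known law. We study one policy coordinate $\theta\in[-1,1]$, centered at the current policy. Event $e$ draws its action from an unknown kernel $p_e^\theta(\cdot\mid\xi,h)$, which depends on the action sequence $h$ only through $h_{<e}$. The loss $L(\theta,\xi,h)$ is known, its expectation is $J(\theta)$, and the target is $J'(0)$. We usually suppress $\xi$ and write $p_e=p_e^0$.

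A \emph{score call} submits any $(e,\theta,\xi,h_{<e})$ and returns the vector $p_e^\theta(\cdot\mid\xi,h)$. For a class $\mathcal C$ of simulators, consider all adaptive randomized algorithms whose MSE is at most $\epsilon$ on every member. Let $\mathsf N(\mathcal C,\epsilon)$ be the infimum of their worst-case expected numbers of calls.

For probability vectors $p,p'$, let
\[
Q(p,p')=\operatorname{diag}(\min\{p,p'\})+\frac{(p-p')_+\otimes(p'-p)_+}{\TV(p,p')}
\]
be their maximal coupling, where the last term is zero if $p=p'$. Two trajectories are \emph{maximally coupled} if they share $\xi$ and use $Q$ at every event.

\begin{assumption}\label{as:base}
For all $\theta,\theta'\in[-1,1]$ and all $e,\xi,h,h'$:
\begin{itemize}
\item[(a)] $|J'(\theta)-J'(\theta')|\le|\theta-\theta'|$;
\item[(b)] $|L(\theta,h)-L(\theta',h')|\le|\theta-\theta'|+N(h,h')/m$;
\item[(c)] $\TV(p_e^\theta(\cdot\mid h),p_e^{\theta'}(\cdot\mid h))\le|\theta-\theta'|$.
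\end{itemize}
Moreover, (d) maximally coupled trajectories $Y,Y'$ at $\theta,\theta'$ satisfy $\E N(Y,Y')\le2m|\theta-\theta'|$, where the expectation includes $\xi$.
\end{assumption}

These conditions imply the four assumptions of \citet{jin} with $L_J=1$, $L_f=M_e=2$, $C_{\mathrm{as}}=1/m$, $C_{\mathrm{sp}}=4m$ and $\kappa=\alpha=1$. The scaling describes an average loss in a system where a policy change of size $c$ alters an expected fraction $O(c)$ of the actions.

To measure dependence on the history, define
\[
\mathsf d(p,p')=\max_{a\in\mathcal A}\frac{|p(a)-p'(a)|}{\max\{p(a),p'(a)\}},\qquad 0/0:=0.
\]
Then $\TV\le\mathsf d\le1$, and $\mathsf d\le\|\log p-\log p'\|_\infty$ for positive vectors. For softmax scores $s,s'$ at temperature $\tau$, this gives $\mathsf d\le2\|s-s'\|_\infty/\tau$.

\begin{assumption}[Exposure at most $K$]\label{as:exp}
For each $\xi$ there are numbers $z_e\in[1,K]$ and weights $\Gamma_{ei}(h)\ge0$, depending on $h$ only through $h_{<e}$, such that for all $e,h,h'$,
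\[
\mathsf d\bigl(p_e(\cdot\mid h),p_e(\cdot\mid h')\bigr)\le\sum_{i<e}\Gamma_{ei}(h)\ind\{h_i\ne h_i'\},
\qquad
1+\sum_{i<e}\Gamma_{ei}(h)z_i\le z_e.
\]
\end{assumption}

The number $z_e$ bounds the direct and indirect influence arriving at event $e$. An algorithm knows $K$ but not the weights. Let $\mathcal C(m,K)$ be the class satisfying Assumptions~\ref{as:base} and~\ref{as:exp}, and let $\mathcal C(m,\infty)$ be the class satisfying Assumption~\ref{as:base} alone.

\begin{example}
Suppose each customer's prompt summarizes earlier purchases, and one purchase moves each log-probability by at most $\beta/m$. Then $z_e=(1+\beta/m)^{e-1}$ works, so exposure is at most $\exp(\beta)$. Suppose instead that the prompt retrieves at most $D$ earlier reviews, each chosen according to those already read, and that the retrieved content moves the log-probabilities by at most $\beta<1/D$. Putting weight $\beta$ on the positions read under $h$ gives exposure at most $1/(1-D\beta)$. This holds even if one review is shown to every customer.
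\end{example}

\begin{remark}
Our algorithm uses the kernels at arbitrary action sequences. The simulator must therefore be able to replay any sequence, for instance by treating infeasible actions as null. A replay can take $m$ physical steps, which we do not charge. The savings are in LLM calls.
\end{remark}

\section{Gradient Estimation}\label{sec:est}

\subsection{Estimators with at Most One Continuation}

We recall the estimators of \citet{jin} at radius $c\in(0,1]$. I-CGE and MS-CGE divide the loss difference of two trajectories at $\pm c$ by $2c$. The actions are drawn independently in the first and are maximally coupled in the second, whose loss difference we call $\Delta^{\mathrm{MS}}$.

The other two estimators draw common actions from the normalized overlap of the two kernels, which gives a loss difference $\Delta_0$. Along this path let $\delta_e=\TV(p_e^c,p_e^{-c})$, $w_e=\delta_e\prod_{i<e}(1-\delta_i)$ and $S=\sum_ew_e$. They select an event $R$ with probabilities $q_e$, force the first switch there, and continue under maximal coupling with fresh draws. With $\Delta_R$ the resulting loss difference, they return
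\begin{equation}\label{eq:fs}
G=\frac{(1-S)\Delta_0+(w_R/q_R)\Delta_R}{2c}.
\end{equation}
FS-CGE takes $q_e=w_e/S$. IA-FS-CGE reweights by a predictor, and clipping the predictor to a range of ratio $\Lambda$ gives $q_e\le\Lambda w_e/S$.

We use three facts from \citet[Theorem~2, its proof, and Proposition~3]{jin}. All four estimators have mean $D_cJ=(J(c)-J(-c))/(2c)$. The variance of MS-CGE is at least that of FS-CGE. Finally, under the FS-CGE selection,
\begin{equation}\label{eq:mixture}
\E[(\Delta^{\mathrm{MS}})^2]=\E[(1-S)\Delta_0^2+S\Delta_R^2].
\end{equation}
Assumption~\ref{as:base}(a) gives $|D_cJ-J'(0)|\le c/2$.

\subsection{Continuations Coupled to One Backbone}\label{sec:ref}

We first define the quantity that pooling will compute. Draw $\xi$ and a \emph{backbone} $H$ at policy $0$, and write $\mathcal B=(\xi,H)$. For each event $b$, put
\[
\omega_b=\frac{\TV\bigl(p_b^c(\cdot\mid H),p_b^{-c}(\cdot\mid H)\bigr)}{2c}\in[0,1].
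\]
\emph{Reference continuation $b$} is a pair $(X^{b,+},X^{b,-})$ that equals $H$ before $b$. At $b$, it draws from the normalized off-diagonal part of $Q(p_b^c(\cdot\mid H),p_b^{-c}(\cdot\mid H))$, or takes $(H_b,H_b)$ if $\omega_b=0$. At an event $e>b$, define
\[
y_e(x)=\left(1-\frac{p_e(H_e\mid x)}{p_e(H_e\mid H)}\right)_+,\qquad
y_{be}=\max_{\sigma\in\{+,-\}}y_e(X^{b,\sigma}),
\]
and let $U_{be}$ be uniform on $[0,1]$. If $U_{be}\ge y_{be}$, both sides take the action $H_e$. Otherwise the pair \emph{departs}. It then draws from the normalization of
\[
Q(p^+,p^-)-\operatorname{diag}(\min\{p,p^+,p^-\}),\qquad p=p_e(\cdot\mid H),\quad p^\pm=p_e(\cdot\mid X^{b,\pm}).
\]
Each $(b,e)$ has its own independent random numbers, so the continuations are independent given $\mathcal B$. Let $D_b$ consist of $b$ and the departure events of continuation $b$. Both sides equal $H$ outside $D_b$.

Retain continuation $b$ if $I_b=1$, where the $I_b$ are independent Bernoulli$(\rho)$ variables. The reference estimator is
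\begin{equation}\label{eq:ref}
\Gref=\frac{L(c,H)-L(-c,H)}{2c}+\sum_{b=1}^m\frac{I_b}{\rho}\,\omega_b\bigl[L(0,X^{b,+})-L(0,X^{b,-})\bigr].
\end{equation}
Direct evaluation takes $3m$ calls along the backbone and at most $m^2$ calls for the continuations.

\subsection{Pooled First-Switch Conditioning}

For a set $P$ of continuations and a sign $\sigma$, define the \emph{pooled history} $X^{P,\sigma}$ as follows. At position $i$ it equals $X_i^{b,\sigma}$ for the least $b\in P$ with $i\in D_b$, and it equals $H_i$ if there is no such $b$. For every $b\in P$,
\begin{equation}\label{eq:pool}
X^{P,\sigma}\text{ and }X^{b,\sigma}\text{ agree outside }\bigcup_{b'\in P\setminus\{b\}}D_{b'}.
\end{equation}
One call at the pooled history is thus an approximate call for every member of $P$.

If $U_{be}\in(t,2t]$, we need $y_{be}$ only to accuracy of order $t$ to rule out a departure. Only a fraction $t$ of the continuations have their uniform variable in this range, so their interference with each other is also proportional to $t$. The number of pools therefore need not depend on $t$. Algorithm~\ref{alg:pool} uses this at every dyadic scale. Its last step removes the bias caused by rare testing errors.

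\begin{algorithm}[t]
\caption{One P-FS replication}\label{alg:pool}
\begin{algorithmic}[1]
\Require Exposure bound $K$, retention probability $\rho$, radius $c$.
\State Set $B=\lceil28\rho K+36\ln m\rceil$, $T=8\lceil9\ln m\rceil+1$ and $t_0=2^{-\lceil\log_2m\rceil}$.
\State Draw $\mathcal B$ and the $I_b$, and record $p_e^0,p_e^c,p_e^{-c}$ along $H$.
\For{$e=1,\dots,m$}
\State Start continuation $e$. Call $b$ \emph{active} if $b<e$ and $I_b=1$.
\State Flag every active $b$ with $U_{be}\le t_0$.
\For{$t=1/2,1/4,\dots,t_0$}
\For{$T$ independent rounds}
\State Put each active $b$ with $U_{be}\in(t,2t]$ in one of $B$ pools, independently and uniformly.
\State Obtain $y_e(X^{P,\sigma})$ by one call for each nonempty pool $P$ and sign $\sigma$.
\EndFor
\State Flag such a $b$ if, for either sign, the median of its $T$ pool values exceeds $t/2$.
\EndFor
\State Update each flagged continuation as in Section~\ref{sec:ref}, using two direct calls.
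\State Give both sides of every other active continuation the action $H_e$.
\EndFor
\State Let $\widetilde G$ be \eqref{eq:ref} evaluated on these continuations, and draw $Z\sim\mathrm{Bernoulli}(1/m)$.
\State If $Z=1$, compute $\Gref$ directly with the same random numbers.
\State \Return $G^{\mathrm P}=\widetilde G+mZ(\Gref-\widetilde G)$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of Pooling and Its Limits}\label{sec:analysis}

\subsection{Cost, Bias and Variance of P-FS}

\begin{theorem}\label{thm:pool}
Let $2\le K\le m$, $1/K\le\rho\le1$ and $0<c\le1/(16m^2)$. On every member of $\mathcal C(m,K)$, Algorithm~\ref{alg:pool} has the following properties.
\begin{itemize}
\item[(i)] Given $\mathcal B$, its main loop reproduces all retained reference continuations with probability at least $1-m^{-6}$.
\item[(ii)] Its expected number of calls is $O\bigl(m(\rho K+\log m)\log^2m\bigr)$.
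\item[(iii)] $|\E G^{\mathrm P}-J'(0)|\le19m^2c$ and $\Var(G^{\mathrm P})\le\Var(\Gref)+4/m\le14K$.
\end{itemize}
\end{theorem}

The bounds do not depend on $|\mathcal A|$, and shrinking $c$ increases neither the cost bound nor the variance bound. With $\rho=1$ we obtain every continuation. The next result shows that the cost of doing so is optimal up to logarithms. It also shows that limiting how far each switch spreads cannot replace the exposure bound for this task.

\begin{proposition}\label{prop:all}
Let $2\le K\le m$ and $0<c\le1/m$. Suppose a procedure, given any backbone of any member of $\mathcal C(m,K)$, returns all $m$ reference continuations with probability at least $3/4$. Then it needs $\Omega(mK)$ expected calls in the worst case, even on members in which each action influences at most one later event.
\end{proposition}

\subsection{Minimax Number of Score Calls}

\begin{theorem}\label{thm:minimax}
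There are absolute constants $C_1,C_2,\epsilon_0>0$ such that, for all $m\ge6$, $K\in[2,\infty]$ and $0<\epsilon\le\epsilon_0$,
\[
C_1\,\frac m\epsilon\,\min\{K,\,m,\,\epsilon^{-1/2}\}
\;\le\;\mathsf N(\mathcal C(m,K),\epsilon)\;\le\;
C_2\,\frac m\epsilon\,\min\{K\log^3m,\,m,\,\epsilon^{-1/2}\}.
\]
P-FS attains the first term of the upper bound, and FS-CGE attains the other two. The lower bound holds already for binary actions, strictly positive kernels and a linear loss.
\end{theorem}

For $K=\infty$ the two bounds agree up to a constant, so FS-CGE is minimax optimal under Assumption~\ref{as:base} alone. MS-CGE uses $O(m\epsilon^{-3/2})$ calls on this class. Hence the improvement from $\epsilon^{-3/2}$ to $\epsilon^{-1}$ replications cannot be made uniform in the horizon by any method that uses $O(m)$ calls per replication. The lower bound covers methods that train a predictor, cache scores or choose their physical inputs, provided all their calls are counted.

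\subsection{Weakly Interacting Agents}

In a large population of weakly interacting agents, a single run estimates $J$ with variance $O(1/m)$. We show that a single P-FS replication does the same for the derivative. For binary $h$, let $h^D$ be $h$ flipped on the set $D$, and let $\nabla_if(h)=f(h^{\{i\}})-f(h)$.

\begin{assumption}\label{as:weak}
The actions are binary, and $L=m^{-1}\sum_e\ell_eh_e$ with constants $|\ell_e|\le1$. The input $\xi$ consists of independent profiles $\xi_1,\dots,\xi_m$, and event $e$ uses only $\xi_e$. The functions $\lambda_{e,a}(h)=\log p_e(a\mid\xi_e,h)$ are finite. There are constants $\Gamma_{ei}$ and $\Gamma_{eij}$, for $i,j<e$, such that for all $\xi_e,a,h$,
\[
|\nabla_i\lambda_{e,a}|\le\Gamma_{ei},\qquad
|\nabla_j\nabla_i\lambda_{e,a}|\le\Gamma_{eij},\qquad
\bigl|\nabla_i[p_e^c(1\mid h)-p_e^{-c}(1\mid h)]\bigr|\le2c\,\Gamma_{ei}\quad(0<c\le1).
\]
All row and column sums of $(\Gamma_{ei})$ are at most $1/2$, and $\sum_{e,i}\Gamma_{eij}\le2$ for every $j$.
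\end{assumption}

For example, the kernel conditions hold for a logistic response with logit $\theta+\xi_e+\sum_ia_{ei}h_i$ if the row and column sums of $(|a_{ei}|)$ are at most $1/2$. Let $\mathcal W(m)$ be the class satisfying Assumptions~\ref{as:base} and~\ref{as:weak}. Taking $z_e=2$ shows that $\mathcal W(m)\subseteq\mathcal C(m,2)$.

\begin{theorem}\label{thm:weak}
On $\mathcal W(m)$, P-FS with $K=2$, $\rho=1$ and $c\le1/(16m^2)$ has variance at most $637/m$. There are absolute constants $C_1,C_2,\epsilon_0>0$ such that, for all $m\ge6$ and $0<\epsilon\le\epsilon_0$,
\[
C_1(m+\epsilon^{-1})\le\mathsf N(\mathcal W(m),\epsilon)\le C_2(m+\epsilon^{-1})\log^3m.
\]
\end{theorem}

\section{Synthesized Examples}\label{sec:examples}

Two examples show that the gains over the earlier estimators are not an artifact of loose upper bounds. Let $m$ be a multiple of four, and put
\[
\pi_e(\theta)=\frac12+\frac{(-1)^e\theta}{4}+\frac{\theta|\theta|}{8}.
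\]
In the \emph{independent model}, each event $e$ takes action $1$ with probability $\pi_e(\theta)$, and $L=m^{-1}\sum_eh_e$. In the \emph{leader model}, the first $m/2$ events behave in this way. Half of the remaining events copy $h_1$, the other half copy $h_2$, and $L=m^{-1}\sum_{e>m/2}h_e$.

\begin{proposition}\label{prop:old}
The independent model belongs to $\mathcal W(m)$, and the leader model belongs to $\mathcal C(m,2)$. Suppose an average of independent replications of I-CGE, MS-CGE, FS-CGE or IA-FS-CGE, at any radius $c\in(0,1]$, has MSE at most $\epsilon\le1$.
\begin{itemize}
\item[(i)] In the independent model it makes $\Omega(\epsilon^{-1}\min\{m,\epsilon^{-1/2}\})$ calls. This holds for every selection rule $q$ in \eqref{eq:fs}, including the oracle rule.
\item[(ii)] In the leader model it makes $\Omega(\Lambda^{-1}m\epsilon^{-1}\min\{m,\epsilon^{-1/2}\})$ calls, where $\Lambda$ is the clipping ratio for IA-FS-CGE and $\Lambda=1$ for the other three.
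\end{itemize}
\end{proposition}

For $\epsilon\le m^{-2}$ and fixed $\Lambda$, P-FS saves a factor $\Omega(m/\log^3m)$ in both models. In the leader model, only two continuations matter, and they are rarely selected. In the independent model, all continuations matter equally and their signs alternate, so a better selection cannot help.

\section{Conclusion}\label{sec:conclusion}

Under its own assumptions, scaled for an average loss, first-switch conditioning uses the optimal order of score calls. Its worst-case advantage over maximal coupling nevertheless disappears at long horizons. A bound on exposure allows continuations to share their calls, and the resulting estimator is optimal up to a factor $O(\log^3m)$.

The results are about orders of growth. Our constants are far too large for Algorithm~\ref{alg:pool} to pay off at small horizons, and we report no experiments. The small radius relies on exact scores, and the lower bounds concern one partial derivative rather than a full optimization run. Removing the logarithmic gap and pooling noisy scores remain open.

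\appendix
\numberwithin{lemma}{section}
\section{Supporting Results and Proofs}

\subsection{The reference continuations}

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{as:exp},
\begin{equation}\label{eq:ylip}
|y_e(x)-y_e(x')|\le\sum_{i<e}\Gamma_{ei}(x)\ind\{x_i\ne x_i'\},
\end{equation}
and $n_e:=\sum_b\Prob(e\in D_b\mid\mathcal B)=1+\sum_{b<e}\E[y_{be}\mid\mathcal B]\le z_e$.
\end{lemma}

\paragraph{Proof.}
For $0\le u\le u'$ with $u'>0$, we have $(1-u)_+-(1-u')_+\le1-u/u'$. This is checked separately for $u'\le1$, for $u\le1<u'$, and for $u>1$. Applied to the two ratios that define $y_e(x)$ and $y_e(x')$, it gives $|y_e(x)-y_e(x')|\le\mathsf d(p_e(\cdot\mid x),p_e(\cdot\mid x'))$, and hence \eqref{eq:ylip}.

Since $y_e(H)=0$, we get $y_{be}\le\sum_{i<e}\Gamma_{ei}(H)\ind\{i\in D_b\}$. Thus $n_e\le1+\sum_{i<e}\Gamma_{ei}(H)n_i$, and induction gives $n_e\le z_e$.\qed

\begin{lemma}\label{lem:lin}
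Under Assumption~\ref{as:base}, let $Y^\pm$ be maximally coupled trajectories at $\pm c$. If $f=f(\xi,h,h')$ satisfies $|f|\le1$ and vanishes when $h=h'$, then
\[
\left|\frac{\E f(Y^+,Y^-)}{2c}-\E\sum_b\omega_bf(X^{b,+},X^{b,-})\right|\le16m^2c.
\]
\end{lemma}

\paragraph{Proof.}
We first identify the law of a continuation. Given $\xi$, $H_{<e}$ and continuation $b$ before $e>b$, the action $H_e$ has law $p=p_e(\cdot\mid H)$. So the pair takes $(a,a)$ without departing with probability $\min\{p,p^+,p^-\}(a)$. The departure draw supplies the remaining mass of $Q(p^+,p^-)$. After $b$, the continuation therefore evolves as a maximally coupled pair at policy $0$.

Next we show that
\begin{equation}\label{eq:Qlip}
\|Q(p,p')-Q(\tilde p,\tilde p')\|_1\le3\eta,\qquad \eta=\|p-\tilde p\|_1+\|p'-\tilde p'\|_1.
\end{equation}
The diagonal parts differ by at most $\eta$. Write $u=(p-p')_+$, $v=(p'-p)_+$ and $\delta=\|u\|_1=\|v\|_1$, and similarly with tildes. Then $\|u-\tilde u\|_1+\|v-\tilde v\|_1\le\eta$. If $\delta\tilde\delta>0$, the off-diagonal parts differ by at most
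\[
\|u-\tilde u\|_1+\|\tilde\delta v/\delta-\tilde v\|_1\le\|u-\tilde u\|_1+2\|v-\tilde v\|_1\le2\eta.
\]
If $\delta\tilde\delta=0$, they differ by $\|u-\tilde u\|_1$. This proves \eqref{eq:Qlip}.

Now fix $\xi$ and split according to the first switch of $Y^\pm$:
\[
\frac{\E[f(Y^+,Y^-)\mid\xi]}{2c}=\sum_b\sum_{h\in\mathcal A^{b-1}}\mu_b(h)\,\omega_b(h)\,F_b(h),
\qquad \mu_b(h)=\prod_{i<b}\min\{p_i^c,p_i^{-c}\}(h_i\mid h).
\]
Here $F_b(h)$ is the conditional mean of $f$ given a first switch at $b$ after the prefix $h$. Each substochastic kernel in $\mu_b$ is within $4c$ of $p_i$ in $\ell_1$. Replacing the kernels one at a time shows that $\mu_b$ is within $4mc$ of the law of $H_{<b}$. Likewise, by \eqref{eq:Qlip}, using policy $0$ after $b$ changes $F_b(h)$ by at most $12mc$. These two replacements turn the $b$th term into $\E[\omega_bf(X^{b,+},X^{b,-})\mid\xi]$, with error at most $16mc$. Summing over $b$ and averaging over $\xi$ completes the proof.\qed

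\subsection{Proof of Theorem~\ref{thm:pool}}

\paragraph{Part (i).}
Form the pools and medians of Algorithm~\ref{alg:pool} from the reference continuations. Let $\mathcal E$ be the event that the median for each $(b,e,\sigma)$ is within $t/4$ of $y_e(X^{b,\sigma})$, where $U_{be}\in(t,2t]$. On $\mathcal E$, an unflagged continuation has $y_{be}\le3t/4<U_{be}$, so it does not depart. Flagged continuations are updated exactly. By induction on $e$, the algorithm agrees with the reference on $\mathcal E$.

Fix $(b,e,\sigma)$. Condition on $\mathcal B$ and on all random numbers of continuation $b$, which fixes $t$ and $x=X^{b,\sigma}$. For $b'<e$ with $b'\ne b$, set
\[
W_{b'}=\sum_{i<e}\Gamma_{ei}(x)\ind\{i\in D_{b'}\},\qquad
V_{b'}=I_{b'}\ind\{t<U_{b'e}\le2t\}\min\{1,4W_{b'}/t\},\qquad V=\sum_{b'}V_{b'}.
\]
The $V_{b'}$ are independent and lie in $[0,1]$. For each $b'$, the variables $I_{b'}$, $U_{b'e}$ and $W_{b'}$ are also independent. Lemma~\ref{lem:exp} gives
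\[
\E V\le\rho t\cdot\frac4t\sum_{i<e}\Gamma_{ei}(x)n_i\le4\rho\sum_{i<e}\Gamma_{ei}(x)z_i\le4\rho K.
\]
Since $\exp(v)\le1+7v/4$ on $[0,1]$, we have $\E\exp(V)\le\exp(7\rho K)$. Hence $\Prob(V>B/4)\le m^{-9}$.

Now condition on everything except the pool assignments, and suppose $V\le B/4$. In one round, the sum of $V_{b'}$ over the other members of $b$'s pool has mean $V/B\le1/4$. With probability at least $3/4$ this sum is below $1$. In that case none of its terms is truncated, so the corresponding $W_{b'}$ sum to less than $t/4$. By \eqref{eq:pool} and \eqref{eq:ylip}, the pool value is then within $t/4$ of $y_e(x)$. By Hoeffding's inequality, the median fails with probability at most $\exp(-T/8)\le m^{-9}$. There are at most $m^2$ triples $(b,e,\sigma)$, so $\Prob(\mathcal E^c\mid\mathcal B)\le2m^{-7}\le m^{-6}$.

\paragraph{Part (ii).}
The backbone takes $3m$ calls, and the pools take at most $2mBT\lceil\log_2m\rceil$. On $\mathcal E$, a flagged $b$ has $U_{be}\le1/m$ or $y_{be}>t/4\ge U_{be}/8$. By Lemma~\ref{lem:exp}, the expected number of active $b$ with $U_{be}\le1/m$ or $U_{be}<8y_{be}$ is at most $1+8\rho K$ at each event. Outside $\mathcal E$, the flags cost at most $m^2$ calls. The final correction costs at most $m$ calls in expectation. The sum of these costs has the stated order.

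\paragraph{Part (iii).}
We have $G^{\mathrm P}-\Gref=(mZ-1)(\Gref-\widetilde G)$. The first factor is independent of everything else, with mean zero and variance $m-1$. The second vanishes on $\mathcal E$ and is at most $2m/\rho\le2m^2$ in absolute value. Thus $\E G^{\mathrm P}=\E\Gref$ and $\Var(G^{\mathrm P})\le\Var(\Gref)+4/m$.

For the bias, take $f(h,h')=L(0,h)-L(0,h')$ and write
\[
J(c)-J(-c)=\E f(Y^+,Y^-)+\E[L(c,Y^+)-L(0,Y^+)]+\E[L(0,Y^-)-L(-c,Y^-)].
\]
The last two integrands are bounded by $c$. Given $\xi$, the laws of $Y^\pm$ are within $2mc$ of the law of $H$ in $\ell_1$. Replacing $Y^\pm$ by $H$ in these two terms therefore changes their sum by at most $4mc^2$. With Lemma~\ref{lem:lin}, the bias is at most $16m^2c+2mc+c/2\le19m^2c$.

For the variance, $|\Gref|\le1+A$, where $A=\sum_b(I_b/\rho)\,\omega_bN(X^{b,+},X^{b,-})/m$. Let $\mu=\E[A\mid\mathcal B]$. Lemma~\ref{lem:exp} gives $\mu\le m^{-1}\sum_en_e\le K$. Lemma~\ref{lem:lin} with $f=N/m$ and Assumption~\ref{as:base}(d) give $\E\mu\le2+16m^2c\le3$. Given $\mathcal B$, the terms of $A$ are independent and lie in $[0,K]$, so $\E[A^2\mid\mathcal B]\le\mu^2+K\mu\le2K\mu$. Hence $\E[(\Gref)^2]\le2+12K$, and $2+12K+4/m\le14K$.\qed

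\subsection{Proof of Proposition~\ref{prop:all}}

Let $r=\lfloor K/2\rfloor$ and $L=0$. The first $r$ events independently take action $1$ with probability $(2+\sin r\theta)/(4r)$. Choose $b^*\le r<e^*$ uniformly. Every later event takes action $0$, except that $e^*$ takes action $1$ when $b^*$ is the only one of the first $r$ events with action $1$. Assumption~\ref{as:base} holds, exposure is at most $1+r\le K$, and no action influences any event other than $e^*$.

The backbone is identically zero with probability at least $1/2$. Its continuations then identify $(b^*,e^*)$, because the only action $1$ after event $r$ occurs in continuation $b^*$ at event $e^*$. A call tests at most one of the $M=r(m-r)\ge\max\{5,mK/8\}$ candidates, so $n$ calls identify the pair with probability at most $(n+1)/M$. If the procedure makes at most $\bar n$ expected calls on this backbone, stopping it after $4\bar n$ calls leaves success probability at least $1/2$. Thus $4\bar n+1\ge M/2$, which gives $\bar n=\Omega(mK)$.\qed

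\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\paragraph{Upper bounds.}
Assumption~\ref{as:base} gives $|\Delta_0|\le2c$, $S\le\min\{1,2mc\}$ and
\[
\E[(\Delta^{\mathrm{MS}})^2]\le8c^2+2\E N(Y^+,Y^-)/m\le16c.
\]
So MS-CGE has variance at most $4/c$. By \eqref{eq:mixture}, FS-CGE satisfies
\[
\E[G^2]\le2+\frac{\E[S^2\Delta_R^2]}{2c^2}\le2+8\min\{c^{-1},2m\}.
\]
A replication costs $O(m)$ calls. Taking $c=\sqrt\epsilon$ and averaging gives the last two terms of the upper bound. The first term matters only if $K\le m$. In that case, average $\lceil28K/\epsilon\rceil$ P-FS replications with $\rho=1/K$ and $c=\sqrt\epsilon/(40m^2)$, and apply Theorem~\ref{thm:pool}.

\paragraph{The hard simulators.}
Set
\[
\epsilon_0=10^{-10},\qquad\beta=\tfrac1{100},\qquad\eta=40000\sqrt\epsilon\le\tfrac25,\qquad k=\lfloor m/3\rfloor,\qquad r=\lfloor\min\{K,k,1/\eta\}\rfloor.
\]
The input $\xi$ is uniform on a large finite set of labels. The unknown kernels assign each label a key $x(\xi)\in\{0,1\}^k$ and a type $\chi(\xi)\in\{-1,0,1\}$. There are three groups of events.
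\begin{itemize}
\item Key event $i\le k$ takes the action $x_i(\xi)$ with probability $15/16$, whatever the history.
\item Each of the next $r$ events, the \emph{triggers}, takes action $1$ with probability $\pi(\theta)=(2+\sin r\theta)/(4r)$, whatever the history.
\item Each remaining event, a \emph{follower}, takes action $1$ with probability
\[
\tfrac12+\beta\chi(\xi)\,\phi\,\ind\{\text{some trigger took action }1\},\qquad \phi=\min\{1,8(u-\tfrac34)_+\},
\]
where $u$ is the fraction of the first $k$ actions that agree with $x(\xi)$.
\end{itemize}
The loss is the sum of the follower actions divided by $m$. By Markov's inequality, $\Prob(u\ge7/8)\ge1/2$. So $g=\E\phi$ lies in $[1/2,1]$, and it does not depend on the key. With $\bar\chi$ the mean type over labels,
\[
J(\theta)=\frac{m-k-r}{m}\Bigl(\frac12+\beta g\bar\chi\Psi(\theta)\Bigr),\qquad\Psi(\theta)=1-(1-\pi(\theta))^r.
\]
The leading fraction is at least $1/3$. Since $\pi'(0)=1/4$, $|\pi'|\le1/4$ and $|\pi''|\le r/4$, we have $\Psi'(0)\ge r/8$ and $|\Psi''|\le r^2/2$.

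For $\nu\in\{-1,1\}$, draw all keys and types independently. Keys are uniform, and $\Prob(\chi=\pm1)=(1\pm\nu\eta)/(2r)$, with the remaining mass at $0$. Call an outcome \emph{good} if $\nu\bar\chi\in[\eta/(2r),2\eta/r]$ and at most a fraction $2/r$ of the types are nonzero. With enough labels, the outcome is good with probability at least $15/16$. A good outcome satisfies
\begin{equation}\label{eq:sep}
\nu J'(0)\ge\beta\eta/96\ge4\sqrt\epsilon.
\end{equation}

\paragraph{Good outcomes lie in $\mathcal C(m,K)$.}
In Assumption~\ref{as:base}, part (a) holds because $|J''|\le\beta\eta r\le1$, and parts (b) and (c) are immediate. For (d), key events never switch, and the expected number of trigger switches is at most $r|\theta-\theta'|/4$. A follower can switch only if the type is nonzero and a trigger has switched, which has probability at most $|\theta-\theta'|/2$. So (d) holds.

Follower probabilities lie in $[1/4,3/4]$, so $\mathsf d$ is at most four times their change. We may thus give each follower the weight $4\beta$ on each trigger and $32\beta/k$ on each key event. Assumption~\ref{as:exp} holds with $z_e=1$ for key events and triggers, and with $z_e=1+4\beta(r+8)\le1+0.36r\le K$ for followers.

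\paragraph{Each type costs order $m$ calls.}
Say that a call \emph{opens} a label if it is addressed to a follower of that label, at a history with $u>3/4$. Until a label is opened, the answers about it depend only on the key bits that have been requested directly.

\begin{lemma}\label{lem:key}
For any fixed types, an algorithm that makes at most $n$ calls opens at most $143n/k$ labels in expectation.
\end{lemma}

\paragraph{Proof.}
At most $4n/k$ labels receive more than $k/4$ calls. It remains to count the labels opened within their first $k/4$ calls. Fix a label, the other keys and the algorithm's random numbers. Whether this label is ever called does not depend on its key.

Consider the run in which the followers of this label always answer $1/2$. It agrees with the true run up to the first opening call. At each of its first $k/4$ calls to the label, some number $s\le k/4$ of key bits has been read, and the others are conditionally uniform. To open the label, the number of matches among the unread bits must exceed its mean by more than $3k/4-s-(k-s)/2\ge k/8$. By Hoeffding's inequality, this has probability at most $\exp(-k/32)$.

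At most $n$ labels are called. The expected number opened early is therefore at most $n(k/4)\exp(-k/32)\le139n/k$, because $k^2\exp(-k/32)\le555$.\qed

\paragraph{Reduction to testing.}
Suppose an algorithm has MSE at most $\epsilon$ and makes at most $\bar n$ expected calls throughout $\mathcal C(m,K)$. Stop it before it exceeds $16\bar n$ calls, and guess $\nu$ by the sign of its output. An error requires an outcome that is not good, an early stop on a good outcome, or, by \eqref{eq:sep}, an estimation error of at least $4\sqrt\epsilon$ on a good outcome. Each has probability at most $1/16$. The laws of the transcript under $\nu=\pm1$ are thus at total variation distance at least $5/8$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $1/2$.

The keys and the algorithm's random numbers have the same law under both values of $\nu$. Given them, the transcript is determined by the types of the successively opened labels. Each of these is a fresh draw, with divergence
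\[
\frac\eta r\ln\frac{1+\eta}{1-\eta}\le\frac{3\eta^2}r.
\]
The chain rule and Lemma~\ref{lem:key} give $1/2\le(3\eta^2/r)\cdot143\cdot16\bar n/k$. Hence
\[
\bar n=\Omega(kr/\eta^2)=\Omega\bigl(m\epsilon^{-1}\min\{K,m,\epsilon^{-1/2}\}\bigr).
\]
This proves Theorem~\ref{thm:minimax}.\qed

\subsection{Proof of Theorem~\ref{thm:weak}}

\paragraph{Binary continuations.}
Condition on $\xi$ and $H=h$. If $\omega_b>0$, the two sides of continuation $b$ take opposite actions at $b$, so one of them takes $h_b$. That side equals $h$ forever. Indeed, at a departure the other side gives $h_e$ the smaller probability, so the departure draw assigns $h_e$ to the first side and $1-h_e$ to the other. The other side is therefore $h^{D_b}$, and
\[
\Gref=\frac1m\sum_bs_b\sum_{e\in D_b}\ell_e(1-2h_e),\qquad
s_b=(1-2h_b)\,\frac{p_b^c(1\mid h)-p_b^{-c}(1\mid h)}{2c}\in[-1,1].
\]
When the current set is $D$, an event $e>b$ joins $D_b$ with probability
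\begin{equation}\label{eq:join}
\psi\bigl(\lambda_{e,h_e}(h^D)-\lambda_{e,h_e}(h)\bigr)\le\sum_{i\in D}\Gamma_{ei},
\end{equation}
where $\psi(v)=(1-\exp v)_+$ is $1$-Lipschitz. We define $D_b$ by this rule also when $s_b=0$, which does not change $\Gref$. Let $P_{be}=\Prob(e\in D_b\mid\mathcal B)$. The induction in Lemma~\ref{lem:exp} gives $\sum_bP_{be}\le2$.

\paragraph{Variance given the backbone.}
Let $A_b$ be the sum of the joining probabilities along continuation $b$. By \eqref{eq:join} and the column sums, $A_b\le|D_b|/2$. The martingale sum $M_b=|D_b|-1-A_b$ has mean zero and $\E M_b^2\le\E A_b$. Since $|D_b|\le2(1+M_b)$, we obtain in turn
\[
\sum_eP_{be}=\E|D_b|\le2,\qquad \E M_b^2\le1,\qquad \E|D_b|^2\le8.
\]
Conditional independence now gives $\Var(\Gref\mid\mathcal B)\le8/m$.

\paragraph{Variance from the backbone.}
The conditional mean of $\Gref$ is
\[
F(\xi,h)=\frac1m\sum_{b,e}s_b\,\ell_e(1-2h_e)P_{be}.
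\]
Change the single coordinate $(\xi_j,h_j)$, and mark the new quantities with primes. Assumption~\ref{as:weak} gives $\sum_b|s_b-s_b'|\le2+\sum_{b>j}\Gamma_{bj}\le5/2$.

Generate $D_b$ and $D_b'$ from the same uniform variables, and put $d_e=\sum_b\Prob(e\in D_b\triangle D_b')$. Then $d_e=0$ for $e<j$, and $d_j\le4$. For $e>j$, telescope the argument of $\psi$ in \eqref{eq:join} over the elements of $D$. Replacing $h$ by $h'$ changes it by at most $\sum_{i\in D}\Gamma_{eij}$. Replacing $D$ by $D'$ then changes it by at most $\sum_{i\in D\triangle D'}\Gamma_{ei}$. Therefore
\[
d_e\le2\sum_i\Gamma_{eij}+\sum_i\Gamma_{ei}d_i\qquad(e>j).
\]
Summing gives $\sum_ed_e\le8+\frac12\sum_ed_e$, so $\sum_{b,e}|P_{be}-P_{be}'|\le16$. Changing the factors $s_b$, $1-2h_e$ and $P_{be}$ in turn, we find $m|F-F'|\le5+4+16=25$.

Now reveal the coordinates $(\xi_j,H_j)$ in order. For a fixed past and two values of coordinate $j$, couple the two futures with equal profiles and maximally coupled actions. A later event $e$ disagrees with conditional probability at most the sum of $\Gamma_{ei}$ over earlier disagreements $i$. By the column sums, the expected number of differing coordinates is at most $2$. The two conditional means of $F$ thus differ by at most $50/m$. Each increment of the Doob martingale of $F$ then has variance at most $(50/m)^2/4$, so $\Var(F)\le625/m$.

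With Theorem~\ref{thm:pool}(iii), $\Var(G^{\mathrm P})\le(8+625+4)/m=637/m$. Averaging $\lceil1274/(m\epsilon)\rceil$ replications at $c=\sqrt\epsilon/(40m^2)$ proves the upper bound on $\mathsf N$.

\paragraph{Lower bound.}
We keep $\epsilon_0,\beta,\eta,k,\phi$ and the reduction to testing from Appendix~\ref{app:minimax}, and use two families.

The first has one label, a uniform key and no triggers. Its followers take action $1$ with probability $1/2+\beta\nu\theta\phi$, and the loss is as before. Then $J$ is affine and Assumption~\ref{as:base} holds. Assumption~\ref{as:weak} holds with $\Gamma_{ei}=8\beta/k$ for followers $e$ and key events $i$, and with all other weights zero. Moreover, $\nu J'(0)\ge\beta/3\ge4\sqrt\epsilon$. The runs under $\nu=\pm1$ agree until the label is opened, and the proof of Lemma~\ref{lem:key} applies unchanged. So $5/8\le143\cdot16\bar n/k$, and $\bar n=\Omega(m)$.

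In the second, the $\xi_e$ are independent uniform labels, whose types are drawn as before with $r=1$. Event $e$ takes action $1$ with probability $1/2+\beta\theta\chi(\xi_e)$, and $L=m^{-1}\sum_eh_e$. This simulator lies in $\mathcal W(m)$ with zero weights. On good outcomes, $\nu J'(0)\ge\beta\eta/2\ge4\sqrt\epsilon$. Each call reveals at most one type, so $1/2\le3\eta^2\cdot16\bar n$, and $\bar n=\Omega(1/\epsilon)$.\qed

\subsection{Proof of Proposition~\ref{prop:old}}

The objectives of the two models are $1/2+\theta|\theta|/8$ and $1/4+\theta|\theta|/16$. Since $|\pi_e'|\le1/2$, Assumption~\ref{as:base} holds in both. The independent model has zero weights. In the leader model, each copying event has a single weight equal to $1$, so exposure is at most $2$.

In both models, $J'(0)=0$ and $D_cJ\ge c/16$. An average of $n$ replications therefore has MSE at least $\max\{(c/16)^2,\E[G^2]/n\}$. This forces $c\le16\sqrt\epsilon$, and the number of calls is at least $mn\ge m\E[G^2]/\epsilon$. It remains to bound $\E[G^2]$ from below.

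For an event with kernel $\pi_e$, the difference $\pi_e(c)-\pi_e(-c)$ has sign $(-1)^e$ and magnitude $\delta_e\in[c/4,3c/4]$. In both models, $\Delta_0=0$, the weights $w_e$ are deterministic, and
\[
\sum_{e\le m/2}w_e\ge1-\exp(-mc/8)=\Omega(\min\{1,mc\}).
\]

\paragraph{Part (i).}
Here $m\Delta_e=(-1)^e+\sum_{i>e}(-1)^iE_i$, with independent $E_i\sim\mathrm{Bernoulli}(\delta_i)$ that are also independent of the common-action path. For $e\le m/2$, this variable has variance at least $mc/32$. If $mc\le1$, it equals $(-1)^e$ with probability at least $1/4$. Thus $\E[\Delta_e^2]\ge\max\{1,mc\}/(32m^2)$. For every selection rule, the Cauchy--Schwarz inequality gives
\[
\E[G^2]=\frac1{4c^2}\,\E\sum_e\frac{w_e^2\,\E[\Delta_e^2]}{q_e}
\ge\frac1{4c^2}\Bigl(\sum_ew_e\sqrt{\E[\Delta_e^2]}\Bigr)^2
=\Omega\bigl(\min\{1,(mc)^{-1}\}\bigr).
\]
MS-CGE has at least the second moment of FS-CGE, and I-CGE has variance $\Omega(1/(mc^2))$. So the same bound holds for both. Substituting $c\le16\sqrt\epsilon$ proves (i).

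\paragraph{Part (ii).}
Here $4\Delta_1=-1+E_2$, so $\E[\Delta_1^2]\ge1/64$. Using $w_1\ge c/4$ and $q_1\le\Lambda w_1/S$,
\[
\E[G^2]\ge\frac{S\,w_1\,\E[\Delta_1^2]}{4\Lambda c^2}=\Omega\bigl(\Lambda^{-1}\min\{m,c^{-1}\}\bigr).
\]
MS-CGE again inherits the bound for FS-CGE, and I-CGE has variance $\Omega(c^{-2})$. Substituting $c\le16\sqrt\epsilon$ proves (ii).\qed

\end{document}
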